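\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\cC}{\mathcal C}
\newcommand{\db}{\bar\partial}
\newcommand{\tD}{\widetilde D}
\newcommand{\tN}{\widetilde N}
\newcommand{\tF}{\widetilde F}

\begin{document}

\title[The KP-II equation with one boundary input]{Critical lengths and minimal control time for the linear Kadomtsev--Petviashvili II equation with one boundary input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear KP-II equation on a square of side $L$, controlled only through the Neumann trace on the right side. We prove that it is not exactly controllable in $L^2$, for any length or time. This settles a problem of Capistrano-Filho, Gallego and Mu\~noz. However, for $L$ outside a set of Hausdorff dimension zero, every $L^2$ state can be steered, in any positive time, to every target in a suitable Gevrey space of order $2$ in the transverse variable, and the order $2$ is optimal. The lengths for which approximate controllability fails form a countable dense set. For every other length we determine the minimal time of null controllability. It takes each value in $[0,+\infty]$ on a dense set of lengths.
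\end{abstract}

\maketitle

\section{Introduction}
The Kadomtsev--Petviashvili II (KP-II) equation
$$
u_t+uu_x+u_{xxx}+\partial_x^{-1}u_{yy}=0
$$
was proposed in \cite{KP} to describe long waves of Korteweg--de Vries (KdV) type that vary slowly in the transverse direction. On a bounded domain, the nonlocal term gives the energy a second way to cross the boundary, which has no counterpart for KdV. This paper shows how that changes the boundary control theory of the linearized equation.

\subsection{Problem setting}
Let $L,T>0$ and $\Omega=(0,L)\times(0,L)$. We consider
\begin{equation}\label{KP}
\begin{cases}
u_t+u_x+u_{xxx}+\partial_x^{-1}u_{yy}=0,&(x,y)\in\Omega,\ t\in(0,T),\\
u(0,y,t)=u(L,y,t)=0,\quad u_x(L,y,t)=h(y,t),&y\in(0,L),\ t\in(0,T),\\
u(x,0,t)=u(x,L,t)=0,&x\in(0,L),\ t\in(0,T),\\
u(x,y,0)=u_0(x,y),&(x,y)\in\Omega,
\end{cases}
\end{equation}
where $\partial_x^{-1}u=-\int_x^Lu\,dx'$, $u_0\in L^2(\Omega)$, and the control is $h\in L^2((0,L)\times(0,T))$. The system is \emph{exactly}, \emph{approximately} or \emph{null controllable} in time $T$ if, for every $u_0$, the set of final states $u(T)$ respectively equals $L^2(\Omega)$, is dense in $L^2(\Omega)$, or contains $0$. We address two questions.

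\medskip
\noindent\emph{\textbf{Problem A:} Is \eqref{KP} exactly controllable? If not, which regularity of a target guarantees that it can be reached?}

\medskip
\noindent\emph{\textbf{Problem B:} For which $L$ and $T$ is \eqref{KP} approximately controllable, or null controllable?}

\subsection{Background}
Rosier \cite{Rosier} proved that the linear KdV equation on $(0,L)$ with a right Neumann control is exactly controllable, in any time, if and only if $L$ avoids the discrete set
$$
\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}\ ;\ k,l\in\mathbb N^*\Big\}.
$$
The nonlinear equation at these critical lengths is studied, among other works, in \cite{CC,CKN}. Niu and Xiang \cite{NX} found the rate at which the observability constant blows up near them.

In two dimensions, Rivas and Sun \cite{RS} treated the internal control of KP-II on the torus, and showed that the linear equation is not exactly controllable from a horizontal strip. Chen and Rosier \cite{ChR} reached a class of analytic targets for the linear Zakharov--Kuznetsov equation with a left Dirichlet control.

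The closest work is that of Capistrano-Filho, Gallego and Mu\~noz \cite{CGM}. They introduced the control problem \eqref{KP} and an explicit discrete set of lengths $\mathcal R$, whose least element is $50\pi$. In an earlier version of their preprint, Theorem~1.1 asserts that \eqref{KP} is exactly controllable for all $L\notin\mathcal R$ and $T>0$. The current version adds a second input, the value at $x=L$ of the transverse flux. It proves that the system with two inputs is exactly controllable if and only if $L\notin\mathcal R$, and leaves exact controllability with $h$ alone as an open problem. We show that the assertion with one input is false for every $L$, and we prove what holds in its place.

\subsection{Notations and main results}
Let $e_n(y)=\sqrt{2/L}\sin(n\pi y/L)$, and write $u\in L^2(\Omega)$ as $\sum_{n\ge1}u_n(x)e_n(y)$. For $\sigma\ge0$ set
$$
\mathcal G_\sigma=\Big\{u\in L^2(\Omega)\ ;\ \sum_{n\ge1}e^{2\sigma\sqrt n}\|u_n\|_{L^2(0,L)}^2<\infty\Big\}.
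$$
Thus $\mathcal G_0=L^2(\Omega)$. For $\sigma>0$ this is a Gevrey space of order $2$ in $y$, and no regularity in $x$ is required. The first result answers Problem A.

\begin{theorem}[Exact controllability]\label{thA}\
\begin{enumerate}
\item[(i)] Let $L,T>0$ and $0\le\sigma<21^{-1/4}\sqrt{\pi L}$. Some $u_T\in\mathcal G_\sigma$ cannot be reached from $u_0=0$ in time $T$. In particular, \eqref{KP} is never exactly controllable.
\item[(ii)] There is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero with the following property. For each $L\notin\mathcal E$ there is $\sigma=\sigma(L)>0$ such that, for all $T>0$, $u_0\in L^2(\Omega)$ and $u_T\in\mathcal G_\sigma$, some $h\in L^2((0,L)\times(0,T))$ gives $u(T)=u_T$.
\end{enumerate}
\end{theorem}

For $n\ge1$, let $\cC_n$ be the set of $L>0$ for which
\begin{equation}\label{spec}
\begin{cases}
\lambda p+p'+p'''-(n\pi/L)^2\,\partial_x^{-1}p=0,\\
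p(0)=p(L)=p'(0)=p'(L)=0
\end{cases}
\end{equation}
has a solution $(\lambda,p)\in\mathbb C\times H^3(0,L)$ with $p\ne0$. Put $\cC=\bigcup_{n\ge1}\cC_n$. The next two results answer Problem B, except for null controllability exactly at the minimal time.

\begin{theorem}[Critical lengths]\label{thB}
Let $L,T>0$. System \eqref{KP} is approximately controllable in time $T$ if and only if $L\notin\cC$, and it is not null controllable if $L\in\cC$. The set $\cC$ is countable and dense in $(0,\infty)$. Moreover, for fixed $0<L_1<L_2$ and $n\to\infty$,
\begin{equation}\label{count}
\#\big(\cC_n\cap[L_1,L_2]\big)=\Big(\frac{3n}{2\pi\sqrt{21}}\Big)^{1/2}\big(\sqrt{L_2}-\sqrt{L_1}\big)+O(1).
\end{equation}
\end{theorem}

Set $\delta_n(L)=\min\{1,\dist(L,\cC_n)\}$ and, for $L\notin\cC$,
$$
T_0(L)=\limsup_{n\to\infty}\frac{\log(1/\delta_n(L))}{\nu(L)\,n^{3/2}},
\qquad \nu(L)=\frac{20}{21^{3/4}}\Big(\frac\pi L\Big)^{3/2}.
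$$

\begin{theorem}[Minimal time]\label{thC}\
\begin{enumerate}
\item[(i)] Let $L\notin\cC$. System \eqref{KP} is null controllable in every time $T>T_0(L)$, and in no time $T<T_0(L)$.
\item[(ii)] $T_0(L)=0$ outside a set of Hausdorff dimension zero, whereas $T_0(L)=+\infty$ on a residual subset of $(0,\infty)$. For every $T\in[0,+\infty]$, the set $\{L\notin\cC\,;\,T_0(L)=T\}$ is dense in $(0,\infty)$.
\end{enumerate}
\end{theorem}

The proofs proceed mode by mode. For a fixed $n$ we use the compactness--uniqueness argument of \cite{Rosier}, as \cite{CGM} does. The main task is to estimate the observability constants as $n\to\infty$. We order the four characteristic roots by their real parts, as in the theory of the absolute spectrum \cite{SS}. For large $n$, problem \eqref{spec} can have a solution only where three roots have nearly the same real part. This happens near a single point, $\lambda=-\nu(L)n^{3/2}$, and a local analysis there produces the dense critical set.

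We then estimate the unobserved nonlocal trace by the observed one through a B\'ezout identity in a half-plane. This use of bounded holomorphic multipliers is in the spirit of Sarason \cite{Sarason}, and we construct them by the $\db$ method of H\"ormander \cite{Hormander}. Minimal times of Diophantine origin are known for parabolic problems since Dolecki \cite{Dolecki}; see also \cite{ABGT}.

\subsection{Paper's outline}
Section \ref{S2} reduces the problem to the transverse modes. Section \ref{S3} studies \eqref{spec}. Section \ref{S4} contains the observability inequalities and the counterexamples to them. The main theorems are proved in Section \ref{S5}, and Section \ref{S6} collects comments and open questions.

\section{Well-posedness and duality}\label{S2}
Functions are complex valued. The statements for real data follow by taking real and imaginary parts. We write $\|\cdot\|$ for the norm of $L^2(0,1)$.

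\subsection{Adjoint system}
After reversing time, the adjoint of \eqref{KP} is
\begin{equation}\label{adj}
\theta_t=\theta_x+\theta_{xxx}+\int_0^x\theta_{yy}\,dx',\qquad
\theta|_{\partial\Omega}=0,\quad\theta_x|_{x=0}=0,\quad \theta(0)=\theta_0.
\end{equation}
Write the $n$-th mode as $\theta_n(x,t)=q(x/L,t/L^3)$ and put
$$
\beta=L^2,\qquad\Lambda=\sqrt{\pi Ln},\qquad\tau=T/L^3.
$$
Then $q=q(s,t)$ solves $q_t=Aq$, $q(0)=p$, where
$$
Ap=p'''+\beta p'-\Lambda^4\int_0^sp,\qquad
\Dom(A)=\{p\in H^3(0,1)\,;\,p(0)=p'(0)=p(1)=0\}.
$$
To such a solution we attach
$$
v(s,t)=\int_0^sq(s',t)\,ds',\qquad f(t)=q_s(1,t),\qquad w(t)=v(1,t).
$$
Only $f$ is observed. The following estimates are the modal form of those in \cite{CGM}.

\begin{proposition}\label{energy}
For any $\beta,\Lambda\ge0$, the operator $A$ generates a contraction semigroup $S(t)$ on $L^2(0,1)$. For $p\in L^2(0,1)$ and $t\ge0$,
\begin{gather}
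\|p\|^2=\|q(t)\|^2+\int_0^t\big(|f|^2+\Lambda^4|w|^2\big),\label{en}\\
\int_0^t\big(3\|q_s\|^2+\Lambda^4\|v\|^2\big)\le\|p\|^2+\beta\int_0^t\|q\|^2.\label{kato}
\end{gather}
If $\Lambda>0$ and $\Lambda^2\ge\beta$, then also
\begin{equation}\label{eninf}
\|q(t)\|^2=\int_t^\infty\big(|f|^2+\Lambda^4|w|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Up to a reflection, $A$ is a bounded perturbation of the KdV generator of \cite{Rosier}, so it generates a semigroup. For $p\in\Dom(A)$, integration by parts gives
\begin{gather*}
\frac d{dt}\|q\|^2=-|f|^2-\Lambda^4|w|^2,\\
\frac d{dt}\int_0^1(1-s)|q|^2ds=-3\|q_s\|^2-\Lambda^4\|v\|^2+\beta\|q\|^2.
\end{gather*}
This proves \eqref{en} and \eqref{kato}. By density they extend, together with the definition of $f$, to $p\in L^2(0,1)$. Since $\|q\|^2=-\int_0^1q_s\bar v\le\|q_s\|\|v\|$, we have $3\|q_s\|^2+\Lambda^4\|v\|^2\ge2\sqrt3\Lambda^2\|q\|^2$. Under the last hypothesis, \eqref{kato} therefore gives $\int_0^\infty\|q\|^2<\infty$. Hence the nonincreasing function $\|q(t)\|$ tends to $0$, and \eqref{eninf} follows.
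\end{proof}

The next lemma is the usual mechanism behind Hautus tests; compare \cite{RW}.

\begin{lemma}\label{quasi}
Let $p\in\Dom(A)$, $\zeta\le0$ and $g=(A-\zeta)p$. Then
$$
\|q(\tau)-e^{\zeta\tau}p\|\le\tau\|g\|,\qquad
\|f\|_{L^2(0,\tau)}\le\sqrt\tau\,|p'(1)|+\tau\|g\|.
$$
\end{lemma}

\begin{proof}
We have $q(t)=e^{\zeta t}p+\int_0^te^{\zeta(t-t')}S(t')g\,dt'$, which gives the first bound. Let $f_g$ be the observation of $S(\cdot)g$. The $s$-derivative of the integral at $s=1$ equals $\int_0^te^{\zeta(t-t')}f_g(t')\,dt'$. This is clear for $g\in\Dom(A)$, and it extends by density because the integral is a bounded map from $L^2(0,1)$ to $\Dom(A)$. Young's inequality and \eqref{en} give the second bound.
\end{proof}

\subsection{Nonhomogeneous system}
The orthogonal sum of the modal semigroups solves \eqref{adj} in $L^2(\Omega)$. If $p_n$ and $f_n$ correspond to the $n$-th mode, then
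\begin{equation}\label{sum}
\|\theta_0\|_{L^2(\Omega)}^2=L\sum_n\|p_n\|^2,\qquad
\int_0^T\!\!\int_0^L|\theta_x(L,y,t)|^2dy\,dt=L\sum_n\|f_n\|^2_{L^2(0,\tau)}.
\end{equation}
By \eqref{en}, the observation is admissible. As in \cite{CGM}, the solution of \eqref{KP} is defined by transposition: for all $\theta_0$ and $t\in[0,T]$,
$$
(u(t),\theta_0)_{L^2(\Omega)}=(u_0,\theta(t))_{L^2(\Omega)}+\int_0^t\!\!\int_0^Lh(y,t')\,\overline{\theta_x(L,y,t-t')}\,dy\,dt'.
$$
Admissibility gives a unique solution $u\in C([0,T];L^2(\Omega))$; see \cite[Chapter 4]{TW}.

\begin{lemma}\label{dual}
Let $L,T>0$.
\begin{enumerate}
\item[(a)] Approximate controllability in time $T$ holds if and only if, for every $n$, $f=0$ on $(0,\tau)$ implies $p=0$.
\item[(b)] Null controllability in time $T$ holds if and only if $\|q(\tau)\|\le C\|f\|_{L^2(0,\tau)}$, with $C$ independent of $n$ and $p$.
\item[(c)] Every element of $\mathcal G_\sigma$ is reachable from $0$ in time $T$ if and only if $\|p\|\le Ce^{\sigma\sqrt n}\|f\|_{L^2(0,\tau)}$, with $C$ independent of $n$ and $p$.
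\end{enumerate}
\end{lemma}

\begin{proof}
For $u_0=0$, the adjoint of $h\mapsto u(T)$ is $\theta_0\mapsto\theta_x(L,\cdot,T-\cdot)$. Together with \eqref{sum}, this gives (a). Parts (b) and (c) follow from Douglas' lemma \cite{Douglas}: for bounded operators $X,Y$ with values in the same Hilbert space, $\operatorname{Ran}X\subset\operatorname{Ran}Y$ if and only if $\|X^*\theta\|\le C\|Y^*\theta\|$ for some $C$ and all $\theta$.
\end{proof}

\section{The spectral problem}\label{S3}
From now on, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $L$, or on a compact interval $J\subset(0,\infty)$ in which $L$ varies. The same applies to the threshold in ``for large $n$''. We write $C_\tau$ when dependence on $\tau$ is allowed. We set
$$
a=21^{-1/4},\qquad b=\sqrt6\,a,\qquad z_*=-20a^3,\qquad
\rho=\rho(\zeta)=\max\{\Lambda,|\zeta|^{1/3}\}.
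$$

\subsection{Characteristic functions}
For $\zeta\in\mathbb C$, let
$$
P(r)=r^4+\beta r^2-\zeta r-\Lambda^4,\qquad
\phi(s)=\frac1{2\pi i}\oint\frac{e^{rs}}{P(r)}\,dr,
$$
where the contour surrounds all the roots. Then $P(\partial_s)\phi=0$, $\phi(0)=\phi'(0)=\phi''(0)=0$ and $\phi'''(0)=1$. Define the entire functions
$$
F(\zeta)=\phi(1),\qquad D(\zeta)=\phi'(1),\qquad N(\zeta)=\phi''(1).
$$
If $Ap=\zeta p$, then $\int_0^sp$ is a multiple of $\phi$. The substitution $x=L(1-s)$, $\zeta=L^3\lambda$ turns \eqref{spec} into $Ap=\zeta p$, $p'(1)=0$. Therefore
\begin{equation}\label{DN}
L\in\cC_n\iff D\text{ and }N\text{ have a common zero}.
\end{equation}
For large $n$ the roots of $P$ are $O(\rho)$. Integrating over a circle of radius $C\rho$ gives
\begin{equation}\label{upper}
|\partial_s^k\partial_\zeta^j\phi(s)|\le e^{C\rho}\qquad(0\le s\le1,\ k\le4,\ j\le1).
\end{equation}
We shall also use the following factorization, valid when $b_0^2=6a_0^2+\beta$:
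\begin{multline}\label{factor}
(r-a_0)\big((r-a_0)^2+b_0^2\big)(r+3a_0)\\
=r^4+\beta r^2+(20a_0^3+2\beta a_0)r-(21a_0^4+3\beta a_0^2).
\end{multline}
The roots of a quartic are numbered so that $\Re r_1\ge\Re r_2\ge\Re r_3\ge\Re r_4$.

\begin{lemma}\label{roots}
Consider $r^4+\epsilon r^2-zr-m$, with $\epsilon,m\ge0$ and $z\in\mathbb C$.
\begin{enumerate}
\item[(a)] If $\Re z\le0$, then $\Re r_3\ge0$. If $\Re z\ge0$, then $\Re r_2\le0$.
\item[(b)] If $\epsilon=0$ and $(z,m)\ne(0,0)$, then $\Re r_1>0>\Re r_4$. Moreover, $\Re r_1>\Re r_3$ unless $m>0$ and $z=z_*m^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $m>0$ and $\Re z<0$, there is no root on $i\mathbb R$. So the number of roots with positive real part does not depend on such $z$. As $z\to-\infty$, the roots are asymptotic to $m/|z|$, $|z|^{1/3}e^{\pm i\pi/3}$ and $-|z|^{1/3}$, so this number is three. The first claim follows by continuity, and the second by the symmetry $(r,z)\mapsto(-r,-z)$.

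(b) We have $\sum r_j=\sum r_j^2=0$, and not all roots vanish. Hence they are not all imaginary, and $\Re r_1>0>\Re r_4$. Suppose that $r_j=a_0+ib_j$ for $j=1,2,3$, with $a_0>0$ and $b_j$ real. Put $B=b_1+b_2+b_3$. Then $r_4=-3a_0-iB$ and $0=\Im\sum r_j^2=8a_0B$, so $B=0$. Now $r_1r_2r_3=m/(3a_0)$ is real, which gives $b_1b_2b_3=0$. Thus the roots are $a_0$, $a_0\pm ib_0$ and $-3a_0$, and $\sum r_j^2=0$ gives $b_0^2=6a_0^2$. By \eqref{factor}, $m=21a_0^4$ and $z=-20a_0^3$.
\end{proof}

\begin{lemma}\label{lower}
Fix $J$ and $\eta\in(0,1)$. There is $c>0$ such that, for $L\in J$, large $n$ and all $\zeta\in\mathbb C$:
\begin{enumerate}
\item[(a)] the roots of $P$ satisfy $\Re r_1\ge c\rho$ and $\Re r_4\le-c\rho$;
\item[(b)] if $\Re\zeta\ge-c\rho^3$, then $|D|\ge2$;
\item[(c)] if $|\zeta-z_*\Lambda^3|\ge\eta\Lambda^3$, then $\rho|D|+|N|\ge c\rho^{-1}e^{\Re r_1}$.
\end{enumerate}
\end{lemma}

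\begin{proof}
The numbers $r_j/\rho$ are the roots of $r^4+\epsilon r^2-zr-m$, where $\epsilon=\beta/\rho^2$, $z=\zeta/\rho^3$ and $m=\Lambda^4/\rho^4$. Here $\epsilon\to0$ uniformly as $n\to\infty$, and $(z,m)$ lies in the compact set $\{m\ge0,\ \max(|z|,m)=1\}$. The ordered real parts are continuous functions of the coefficients. Lemma \ref{roots} and compactness therefore give (a). They also give $c'>0$ such that $\Re(r_1-r_2)\ge2c'\rho$ in case (b), if $c$ is small, and $\Re(r_1-r_3)\ge2c'\rho$ in case (c).

In case (b), enclose $r_2,r_3,r_4$ in a rectangle of perimeter $O(\rho)$, contained in $\{\Re r\le\Re r_1-c'\rho\}$, whose boundary is at distance at least $c'\rho$ from them. This gives
$$
D=\frac{r_1e^{r_1}}{P'(r_1)}+O\big(\rho^{-2}e^{\Re r_1-c'\rho}\big).
$$
Hence $|D|\ge c\rho^{-2}e^{\Re r_1}\ge2$. In case (c), the integrand of $N-r_2D$ is $re^r/[(r-r_1)(r-r_3)(r-r_4)]$. A similar rectangle around $r_3,r_4$ gives
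$$
N-r_2D=\frac{r_1e^{r_1}}{(r_1-r_3)(r_1-r_4)}+O\big(\rho^{-1}e^{\Re r_1-c'\rho}\big),
$$
and (c) follows.
\end{proof}

\subsection{Critical lengths of a fixed mode}
\begin{proposition}\label{discrete}
For each $n\ge1$, the set $\cC_n$ has no finite accumulation point.
\end{proposition}

\begin{proof}
Since $\beta=L^2$ and $\Lambda^4=\pi^2n^2L^2$, the functions $D$ and $N$ are entire in $(L,\zeta)\in\mathbb C^2$. Let $Z$ be their common zero set. Let $L$ stay in a bounded subset of $\mathbb C$ and let $\rho=|\zeta|^{1/3}\to\infty$. The rescaled polynomial then approaches the family $r^4-zr$, $|z|=1$. The proof of Lemma \ref{lower}(c) applies and shows that $(L,\zeta)\notin Z$ for large $|\zeta|$. So the projection $Z\ni(L,\zeta)\mapsto L$ is proper.

By Remmert's theorem \cite{Remmert}, the image of an analytic set under a proper holomorphic map is analytic. The image of $Z$ is therefore either $\mathbb C$ or a closed discrete set. It does not contain $0$. Indeed, let $\beta=\Lambda=0$ and suppose that $p\neq0$ satisfies $Ap=\zeta p$ and $p'(1)=0$. Then \eqref{en} gives $\Re\zeta=0$, and \eqref{kato} gives $3t\|p'\|^2\le\|p\|^2$ for all $t$, which is impossible.
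\end{proof}

In particular, $\delta_n(L)>0$ whenever $L\notin\cC_n$.

\subsection{Critical lengths of the high modes}
\begin{proposition}\label{triple}
Formula \eqref{count} holds. Moreover, there is $\eta\in(0,1)$ with the following property. For each $L>0$ and large $n$, there is a real number $\zeta_n=z_*\Lambda^3+O(\Lambda^2)$ such that, with $\delta_n=\delta_n(L)$,
\begin{gather}
|D(\zeta)|+|N(\zeta)|\ge e^{-C\Lambda}\min\{1,\delta_n+|\zeta-\zeta_n|\}\quad\text{if }|\zeta-z_*\Lambda^3|<\eta\Lambda^3,\label{tl}\\
|D(\zeta_n)|+|N(\zeta_n)|\le e^{C\Lambda}\delta_n.\label{tu}
\end{gather}
\end{proposition}

\begin{proof}
Let $L$ vary in a compact interval $J$. Put $z=\zeta/\Lambda^3$ and $\epsilon=\beta/\Lambda^2$.

\medskip
\noindent\emph{\textbf{First step.} Reduction to one phase function.}
For $(z,\epsilon)$ near $(z_*,0)$, the roots of $P$ are $r_j=\Lambda\kappa_j(z,\epsilon)$, $j\in\{0,+,-,4\}$, with $\kappa_j$ holomorphic. By \eqref{factor}, their values at $(z_*,0)$ are $\kappa_0=a$, $\kappa_\pm=a\pm ib$ and $\kappa_4=-3a$. The residue theorem, applied to $re^r/[(r-r_0)(r-r_\pm)(r-r_4)]$, gives
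$$
N-r_\mp D=\frac{r_0e^{r_0}}{(r_\pm-r_0)(r_0-r_4)}\big(k_\pm e^{r_\pm-r_0}-1+l_\pm e^{r_4-r_0}\big),
$$
where
$$
k_\pm=\frac{\kappa_\pm(\kappa_0-\kappa_4)}{\kappa_0(\kappa_\pm-\kappa_4)},\qquad
l_\pm=\frac{\kappa_4(\kappa_\pm-\kappa_0)}{\kappa_0(\kappa_\pm-\kappa_4)}.
$$
Near $(z_*,0)$ we have $\Re k_\pm>0$ and $\Re(\kappa_4-\kappa_0)\le-3a$. For $|z-z_*|\le\eta$, with $\eta$ small and $n$ large, define
$$
\Phi_\pm(z)=\Lambda(\kappa_\pm-\kappa_0)+\log k_\pm-\log\big(1-l_\pm e^{\Lambda(\kappa_4-\kappa_0)}\big),
$$
using principal logarithms. The last term and its first derivatives in $(z,\epsilon,\Lambda)$ are exponentially small. The bracket in the formula for $N-r_\mp D$ equals $(1-l_\pm e^{r_4-r_0})(e^{\Phi_\pm}-1)$. Write $\Phi=\Phi_+$. Since $\epsilon$ is real, $\Phi_-(z)=\overline{\Phi(\bar z)}$. As $|r_+-r_-|\ge c\Lambda$, we obtain
\begin{equation}\label{compare}
e^{-C\Lambda}\,W(z)\le|D|+|N|\le e^{C\Lambda}\,W(z),\qquad W(z)=|e^{\Phi(z)}-1|+|e^{\Phi(\bar z)}-1|.
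\end{equation}

\noindent\emph{\textbf{Second step.} Dependence on $z$.}
Implicit differentiation gives, at $(z_*,0)$,
$$
\partial_z(\kappa_+-\kappa_0)=-\frac{a+ib}{2b^2(4a+ib)}-\frac1{4b^2}=-\frac{21+3i\sqrt6}{44b^2}.
$$
After reducing $\eta$, we thus have, for large $n$ and $|z-z_*|\le\eta$,
\begin{equation}\label{mono}
\Re\Phi'\le-c\Lambda,\qquad\Im\Phi'\le-c\Lambda,\qquad|\Phi'|\le C\Lambda.
\end{equation}
Also $\Phi(z_*)=ib\Lambda+O(1)$, because $\epsilon=O(\Lambda^{-2})$. Hence $\Re\Phi$ has exactly one real zero $z_n$ in the disc, and $z_n=z_*+O(\Lambda^{-1})$. Set
$$
\zeta_n=z_n\Lambda^3,\qquad\Theta=\Im\Phi(z_n)=b\Lambda+O(1),\qquad d=\dist(\Theta,2\pi\mathbb Z).
$$
For $z$ in the disc, let $\mathfrak m$ be the larger of the distances from $\Phi(z)$ and from $\Phi(\bar z)$ to $2\pi i\mathbb Z$. By \eqref{mono}, $\Re\Phi$ is monotone on the segment $[\bar z,z]$, with slope at least $c\Lambda$ in modulus. Hence $c\Lambda|\Im z|\le\mathfrak m$ and $|\Re\Phi(\Re z)|\le\mathfrak m$. The second inequality gives $c\Lambda|\Re z-z_n|\le\mathfrak m$. Finally, $d\le\mathfrak m+C\Lambda|z-z_n|\le C\mathfrak m$. Since $|e^\xi-1|\ge c\min\{1,\dist(\xi,2\pi i\mathbb Z)\}$ for all $\xi\in\mathbb C$, we conclude that
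\begin{equation}\label{Wb}
W(z)\ge c\min\{1,d+\Lambda|z-z_n|\},\qquad W(z_n)\le2d.
\end{equation}
By \eqref{DN}, Lemma \ref{lower}(c), \eqref{compare} and \eqref{Wb}, for large $n$,
$$
\cC_n\cap J=\{L\in J\,;\,\Theta\in2\pi\mathbb Z\}.
$$

\noindent\emph{\textbf{Third step.} Dependence on $L$.}
Fix $n$ and use $\Lambda$ as the parameter. Then $\epsilon=\Lambda^2/(n\pi)^2$ and $d\epsilon/d\Lambda=2\epsilon/\Lambda=O(\Lambda^{-3})$. So the derivative of $\Phi$ in $\Lambda$, with $z$ held fixed, equals $ib+O(\Lambda^{-1})$ at $z=z_n$. By the implicit function theorem and \eqref{mono}, $dz_n/d\Lambda=O(\Lambda^{-2})$. Consequently $d\Theta/d\Lambda=b+O(\Lambda^{-1})$, and
$$
c\sqrt n\le d\Theta/dL\le C\sqrt n\quad\text{on }J.
$$
Together with $\Theta=b\sqrt{\pi Ln}+O(1)$, this proves \eqref{count}. If $L$ is a fixed interior point of $J$, it also gives $c\sqrt n\,\delta_n\le d\le C\sqrt n\,\delta_n$ for large $n$. Now \eqref{tl} and \eqref{tu} follow from \eqref{compare} and \eqref{Wb}, with powers of $\Lambda$ absorbed in $e^{C\Lambda}$.
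\end{proof}

For fixed $L$ and $T$, the definitions of $\tau$, $\Lambda$ and $\nu$ give
\begin{equation}\label{rate}
\tau\zeta_n=-T\nu(L)\,n^{3/2}+O(n).
\end{equation}

\section{Boundary observations}\label{S4}
\subsection{Observation of a fixed mode}
\begin{proposition}\label{fixed}
If $L\notin\cC_n$ and $\tau>0$, then $\|p\|\le C(n,L,\tau)\|f\|_{L^2(0,\tau)}$ for all $p\in L^2(0,1)$.
\end{proposition}

\begin{proof}
We follow \cite{Rosier}. Averaging \eqref{en} over $t\in(0,\tau)$ and using $|w|\le\|q\|$, we get
$$
\|p\|^2\le\|f\|_{L^2(0,\tau)}^2+(\tau^{-1}+\Lambda^4)\int_0^\tau\|q\|^2.
$$
For $\|p\|\le1$, estimate \eqref{kato} bounds $q$ in $L^2(0,\tau;H^1)$, and hence $q_t$ in $L^2(0,\tau;H^{-2})$. By the Aubin--Lions lemma, the map $p\mapsto q\in L^2(0,\tau;L^2)$ is compact. Therefore $p\mapsto f\in L^2(0,\tau)$ has closed range and a finite dimensional kernel $V_\tau$, for every $\tau>0$. It remains to show that $V_\tau=\{0\}$.

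The spaces $V_t$ decrease with $t$, so $V_{t_1}=V_{t_2}$ for some $0<t_1<t_2\le\tau$. For $0\le t\le t_2-t_1$ we have $S(t)V_{t_2}\subset V_{t_1}=V_{t_2}$. Thus $V_{t_2}$ is a finite dimensional invariant subspace of the semigroup. If it were nonzero, it would contain an eigenvector of $A$ with $p'(1)=0$, and $L$ would belong to $\cC_n$. Hence $V_\tau\subset V_{t_2}=\{0\}$.
\end{proof}

\subsection{Almost invisible solutions}
\begin{proposition}\label{invisible}
Let $L,T>0$.
\begin{enumerate}
\item[(a)] For large $n$ there is $p\ne0$ such that $\|f\|_{L^2(0,\tau)}\le C_\tau\Lambda^6e^{-a\Lambda}\|p\|$.
\item[(b)] If $L\notin\cC$ and $T<T_0(L)$, the inequality in Lemma \ref{dual}(b) fails.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $a_0>0$ solve $21a_0^4+3\beta a_0^2=\Lambda^4$, so that $a_0=a\Lambda+O(\Lambda^{-1})$. Set $b_0=(6a_0^2+\beta)^{1/2}$, $\zeta=-20a_0^3-2\beta a_0$ and
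$$
\psi(s)=e^{a_0(s-1)}\big(1-\cos b_0(s-1)\big).
$$
By \eqref{factor}, $a_0$ and $a_0\pm ib_0$ are roots of $P$. Hence
$$
\psi'''+\beta\psi'-\Lambda^4\int_{-\infty}^s\psi=\zeta\psi,\qquad\psi(1)=\psi'(1)=0.
$$
Take
$$
p(s)=\psi(s)-\psi(0)(1-s)^2(1+2s)-\psi'(0)\,s(1-s)^2.
$$
Then $p\in\Dom(A)$ and $p'(1)=0$. The numbers $\psi(0)$, $\psi'(0)$ and $\int_{-\infty}^0\psi$ are $O(\Lambda e^{-a\Lambda})$. Therefore $\|(A-\zeta)p\|\le C\Lambda^5e^{-a\Lambda}$, while $\|p\|\ge c\Lambda^{-1/2}$. Lemma \ref{quasi} gives the claim.

(b) Choose $T'\in(T,T_0(L))$ and restrict to a subsequence along which $\delta_n\le\exp(-T'\nu(L)n^{3/2})$. Let $\zeta=\zeta_n$ and $p(s)=\phi'(s)-D(\zeta_n)s^2$. Then $p\in\Dom(A)$ and $p'(1)=N(\zeta_n)-2D(\zeta_n)$. Since $P(\partial_s)\phi=0$, estimate \eqref{tu} gives
$$
|p'(1)|+\|(A-\zeta_n)p\|\le e^{C\Lambda}\delta_n.
$$
By Taylor's formula and \eqref{upper}, $|\phi'(s)|\ge s^2/4$ for $0\le s\le e^{-C\Lambda}$. As $D(\zeta_n)=O(e^{-c\Lambda^3})$ along the subsequence, it follows that $\|p\|\ge e^{-C\Lambda}$ for its large terms. Lemma \ref{quasi} yields
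$$
\|q(\tau)\|\ge e^{\tau\zeta_n-C\Lambda}-\tau e^{C\Lambda}\delta_n,\qquad
\|f\|_{L^2(0,\tau)}\le C_\tau e^{C\Lambda}\delta_n.
$$
By \eqref{rate} and $T'>T$, the quotient $\|f\|_{L^2(0,\tau)}/\|q(\tau)\|$ tends to $0$.
\end{proof}

\subsection{Observation of the high modes}
The positive results rest on the following estimates.

\begin{theorem}\label{obs}
Let $L\notin\cC$. For large $n$, all $p\in L^2(0,1)$ and all $\tau>0$,
\begin{align}
\|p\|&\le e^{C\Lambda}\delta_n^{-1}\|f\|_{L^2(0,\infty)},\label{obs0}\\
\|q(\tau)\|&\le C_\tau e^{C\Lambda}\big(e^{-c\tau\Lambda^3}+e^{\tau\zeta_n}\delta_n^{-1}\big)\|f\|_{L^2(0,\infty)}.\label{obsT}
\end{align}
\end{theorem}

\begin{proof}
Let $\Pi=\{\Re\zeta<0\}$. For the mode under consideration, call a function on $\overline\Pi$ \emph{moderate} if it is continuous and bounded by $C'e^{C'|\zeta|^{1/3}}$, for some $C'$ that may depend on all the parameters.

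\medskip
\noindent\emph{\textbf{First step.} From a B\'ezout identity to a trace estimate.}

\smallskip
\noindent\textbf{Claim 1.} \emph{Let $\tau\ge0$, and let $(X,g)$ be $(F,w)$ or $(N,f)$. Suppose that $M$ and $H$ are moderate, holomorphic in $\Pi$, and satisfy $MN+HD=e^{\tau\zeta}X$. If $M$ is bounded on $i\mathbb R$, then}
$$
\|g\|_{L^2(\tau,\infty)}\le\sup_{i\mathbb R}|M|\ \|f\|_{L^2(0,\infty)}.
$$

By \eqref{en}, $f,w\in L^2(0,\infty)$. Extend them by zero to $t<0$, and denote Laplace transforms in $t$ by a hat. For $\Re\zeta>0$ we have $\hat q=(\zeta-A)^{-1}p$, that is,
$$
P(\partial_s)\hat v=-p,\qquad\hat v(0)=\hat v'(0)=\hat v''(0)=\hat v'(1)=0.
$$
Thus $\hat v(s)+\int_0^s\phi(s-s')p(s')\,ds'$ is a multiple of $\phi$. Put $G_k(\zeta)=\int_0^1\phi^{(k)}(1-s)p(s)\,ds$. These functions are entire and moderate, and
$$
\hat w=FG_1/D-G_0,\qquad\hat f=NG_1/D-G_2.
$$
By Lemma \ref{lower}(b), these formulas also give the Fourier transforms on $i\mathbb R$. Write $\hat g=XG_1/D-G$, where $G$ is $G_0$ or $G_2$. On $i\mathbb R$,
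$$
e^{\tau\zeta}\hat g-M\hat f=HG_1-e^{\tau\zeta}G+MG_2=:Y.
$$
The left side belongs to $L^2(i\mathbb R)$, and $Y$ is moderate and holomorphic in $\Pi$. For $\varepsilon>0$, the function $Ye^{-\varepsilon(-\zeta)^{1/2}}$ lies in the Hardy space $H^2(\Pi)$, and it tends to $Y$ in $L^2(i\mathbb R)$ as $\varepsilon\to0$. By the Paley--Wiener theorem, $Y$ is the transform of a function supported in $t\le0$. Hence, on $t>0$, the function $g(t+\tau)$ coincides with the inverse transform of $M\hat f$. Plancherel's theorem proves Claim 1.

\medskip
\noindent\emph{\textbf{Second step.} Normalization and $\db$ correction.}
On $\overline\Pi$ we have $\Re r_3\ge0$ and $\Re r_4\le-c\rho$, by Lemmas \ref{roots}(a) and \ref{lower}(a). So $r_4$ is a simple root, it is holomorphic near $\overline\Pi$, and $\partial_\zeta r_4=r_4/P'(r_4)=O(\rho^{-2})$. Set
$$
\tD=r_4^2e^{r_4}D,\qquad\tN=r_4e^{r_4}N,\qquad\tF=r_4e^{r_4}F,\qquad Q=|\tD|^2+|\tN|^2.
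$$
Since $L\notin\cC_n$, we have $Q>0$. Fix a large constant $K\ge4$. We estimate these functions in two overlapping regions of $\overline\Pi$.

In the region $|\zeta|\le2K\Lambda^3$, the functions $\tD,\tN,\tF$ and their first derivatives are bounded by $e^{C\Lambda}$. By Lemma \ref{lower}(c) and \eqref{tl},
\begin{equation}\label{inner}
Q^{1/2}\ge e^{-C\Lambda}\min\{1,\delta_n+|\zeta-\zeta_n|\}.
\end{equation}

In the region $|\zeta|\ge K\Lambda^3$ we have $\rho=|\zeta|^{1/3}$. For $K$ and $n$ large, the rescaled polynomial is close to $r^4-zr$ with $|z|=1$. So the roots are at mutual distance at least $c\rho$. We label them as follows: $r_4$ is close to $-(-\zeta)^{1/3}$, $r_\pm$ are close to $e^{\pm i\pi/3}(-\zeta)^{1/3}$, and $r_0$ is close to $0$, all relative to $\rho$. The root $r_1$ is one of $r_\pm$. The product of the roots is $-\Lambda^4$, so $|r_0|\le C\Lambda$. By the residue theorem,
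$$
\tD=\sum_j\frac{r_4^2r_j}{P'(r_j)}e^{r_j+r_4},\qquad
\tN=\sum_j\frac{r_4r_j^2}{P'(r_j)}e^{r_j+r_4}.
$$
Here $|P'(r_j)|\ge c\rho^3$ and $\partial_\zeta r_j=O(\rho^{-2})$. Put $\mathfrak e=e^{\Re(r_1+r_4)}=e^{-\Re(r_2+r_3)}\le1$. Using Lemma \ref{lower}(c) for the lower bound, we get
\begin{equation}\label{outer}
c\,\mathfrak e\le Q^{1/2}\le C\mathfrak e,\qquad|\tD'|+|\tN'|\le C\rho^{-2}\mathfrak e.
\end{equation}
In particular, $|\tD|\le e^{C\Lambda}$ on all of $\overline\Pi$.

\smallskip
\noindent\textbf{Claim 2.} \emph{Let $\tau$ and $(X,g)$ be as in Claim 1, and $\widetilde X=r_4e^{r_4}X$. Let $\alpha,\gamma,\omega$ be smooth on $\overline\Pi$, with $\alpha,\gamma$ moderate, $\alpha$ bounded on $i\mathbb R$, and $\omega=O(|\zeta|^{-4/3})$ at infinity. Assume that}
\begin{equation}\label{bez}
\alpha\tN+\gamma\tD=e^{\tau\zeta}\widetilde X,\qquad\db\alpha=\omega\tD.
\end{equation}
\emph{Then, with $d^2\xi$ the area measure,}
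$$
\|g\|_{L^2(\tau,\infty)}\le\sup_{\zeta\in i\mathbb R}\Big(|\alpha(\zeta)|+e^{C\Lambda}\int_\Pi\frac{|\omega(\xi)|}{|\zeta-\xi|}\,d^2\xi\Big)\|f\|_{L^2(0,\infty)}.
$$

Indeed, applying $\db$ to the first identity gives $\db\gamma=-\omega\tN$ off the zeros of $\tD$, and hence everywhere by continuity. Since $\omega\in L^{7/4}(\Pi)\cap L^\infty(\Pi)$, the function
$$
U(\zeta)=\frac1\pi\int_\Pi\frac{\omega(\xi)}{\zeta-\xi}\,d^2\xi
$$
is bounded and continuous on $\mathbb C$, and $\db U=\omega$ in $\Pi$. Therefore $M=\alpha-\tD U$ and $H=r_4(\gamma+\tN U)$ are moderate and holomorphic in $\Pi$. They satisfy $MN+HD=e^{\tau\zeta}X$, so Claim 1 applies.

\medskip
\noindent\emph{\textbf{Third step.} Proof of \eqref{obs0}.}
For $|\zeta|\ge K\Lambda^3$, integrating $(r-r_+)(r-r_-)e^r/P(r)$ gives
$$
N-(r_++r_-)D+r_+r_-F=\frac{e^{r_0}-e^{r_4}}{r_0-r_4}.
$$
Put $\alpha_0=-1/(r_+r_-)$ and $\gamma_0=(r_++r_-)/(r_+r_-r_4)$. Both are holomorphic and $O(\rho^{-2})$ in this region. Let $\vartheta$ be a fixed smooth function of $|\zeta|/\Lambda^3$, equal to $0$ for $|\zeta|\le\frac32K\Lambda^3$ and to $1$ for $|\zeta|\ge2K\Lambda^3$. Define
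$$
E=\tF-\vartheta(\alpha_0\tN+\gamma_0\tD).
$$
For $|\zeta|\ge2K\Lambda^3$, the identity above gives $|E|\le C\rho^{-2}e^{\Re(r_0+r_4)}$. Since $-r_4=r_0+r_++r_-$, we have $\Re(r_0-2r_1-r_4)\le2\Re r_0\le C\Lambda$. Consequently
\begin{equation}\label{E}
|E|\le C\rho^{-2}\mathfrak e\quad\text{and}\quad|E|\le e^{C\Lambda}\rho^{-2}\mathfrak e^2\qquad(|\zeta|\ge2K\Lambda^3).
\end{equation}
For $|\zeta|\le2K\Lambda^3$ we have $|E|\le e^{C\Lambda}$. Now set
$$
\alpha=\vartheta\alpha_0+E\,\overline{\tN}/Q,\qquad\gamma=\vartheta\gamma_0+E\,\overline{\tD}/Q.
$$
Then $\alpha\tN+\gamma\tD=\tF$, so $\tN\db\alpha+\tD\db\gamma=0$. It follows that $\db\alpha=\omega\tD$, where
$$
\omega=\frac{\overline{\tD}\,\db\alpha-\overline{\tN}\,\db\gamma}Q
=\db\vartheta\,\frac{\alpha_0\overline{\tD}-\gamma_0\overline{\tN}}Q+E\,\frac{\overline{\tD\tN'-\tN\tD'}}{Q^2}.
$$
Let $\Delta$ be the unit disc centred at $\zeta_n$. By \eqref{inner}, \eqref{outer} and \eqref{E}, the functions $\alpha,\gamma$ are bounded, $|\alpha|\le e^{C\Lambda}$ outside $\Delta$, and
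\begin{equation}\label{omega}
|\omega(\xi)|\le e^{C\Lambda}\Big((1+|\xi|)^{-4/3}+\frac{\mathbf 1_\Delta(\xi)}{(\delta_n+|\xi-\zeta_n|)^3}\Big).
\end{equation}
The convolution of $(1+|\xi|)^{-4/3}$ with $|\xi|^{-1}$ is bounded. Moreover, $\dist(\Delta,i\mathbb R)\ge1$ and
\begin{equation}\label{mass}
\int_\Delta(\delta_n+|\xi-\zeta_n|)^{-3}d^2\xi\le\pi/\delta_n.
\end{equation}
Claim 2 with $\tau=0$ gives $\|w\|_{L^2(0,\infty)}\le e^{C\Lambda}\delta_n^{-1}\|f\|_{L^2(0,\infty)}$. By \eqref{eninf}, this proves \eqref{obs0}.

\medskip
\noindent\emph{\textbf{Fourth step.} Proof of \eqref{obsT}.}
For $X=F$, keep the triple $(\alpha,\gamma,\omega)$ just constructed. For $X=N$, take $(\alpha,\gamma,\omega)=(1,0,0)$. Let $\chi=\chi_0(|D|)$, where $\chi_0$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The functions
\begin{gather*}
\alpha_\tau=e^{\tau\zeta}\chi\alpha,\qquad
\gamma_\tau=e^{\tau\zeta}\big(\chi\gamma+(1-\chi)\widetilde X/\tD\big),\\
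\omega_\tau=e^{\tau\zeta}\big(\chi\omega+\alpha\,\db\chi/\tD\big)
\end{gather*}
are smooth and satisfy \eqref{bez}, and $\alpha_\tau,\gamma_\tau$ are moderate.

By Lemma \ref{lower}(b), $\chi$ is supported in $\{\Re\zeta\le-c\rho^3\}$, which is at distance at least $1$ from $i\mathbb R$. In particular, $\alpha_\tau=0$ on $i\mathbb R$. Where $\db\chi\ne0$ we have $|D|\ge1/2$, so $|\alpha|$, $|\tD|^{-1}$ and $|\db\chi|$ are at most $e^{C\rho}$ there. Together with \eqref{omega}, this gives
$$
|\omega_\tau(\xi)|\le e^{C\rho(\xi)-c\tau\rho(\xi)^3}+e^{C\Lambda+\tau(\zeta_n+1)}\frac{\mathbf 1_\Delta(\xi)}{(\delta_n+|\xi-\zeta_n|)^3}.
$$
Since $\rho(\xi)^3=\max\{\Lambda^3,|\xi|\}$, the integral of the first term is at most $C_\tau e^{-c\tau\Lambda^3/2}$. The second term is integrated by \eqref{mass}. Claim 2 now bounds both $\|w\|_{L^2(\tau,\infty)}$ and $\|f\|_{L^2(\tau,\infty)}$ by the right side of \eqref{obsT}. By \eqref{eninf}, the proof is complete.
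\end{proof}

\section{Control results for the KP-II equation}\label{S5}
\subsection{Approximate controllability}
\begin{proof}[Proof of Theorem \ref{thB}]
If $L\notin\cC$, apply Proposition \ref{fixed} and Lemma \ref{dual}(a). If $L\in\cC_n$, there is a solution $q=e^{\zeta t}p$ with $p\ne0$ and $f\equiv0$, so the conditions in Lemma \ref{dual}(a) and (b) both fail. The set $\cC$ is countable by Proposition \ref{discrete}. Formula \eqref{count} was proved in Proposition \ref{triple}, and it implies that $\bigcup_{n\ge n_1}\cC_n$ is dense for every $n_1$.
\end{proof}

\subsection{The minimal time}
\begin{proof}[Proof of Theorem \ref{thC}]
(i) For $T<T_0(L)$, use Proposition \ref{invisible}(b). Let $T>T_0(L)$. By \eqref{rate}, the coefficient of $\|f\|_{L^2(0,\infty)}$ in \eqref{obsT} tends to $0$, so it is at most $1/2$ for all but finitely many $n$. For these $n$, identity \eqref{en} gives
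$$
\|f\|_{L^2(0,\infty)}\le\|f\|_{L^2(0,\tau)}+\|q(\tau)\|\le\|f\|_{L^2(0,\tau)}+\tfrac12\|f\|_{L^2(0,\infty)}.
$$
Hence $\|f\|_{L^2(0,\infty)}\le2\|f\|_{L^2(0,\tau)}$. We insert this in Theorem \ref{obs} and treat the remaining modes by Proposition \ref{fixed}. This gives, for all $n\ge1$,
\begin{equation}\label{final}
\|q(\tau)\|\le C_\tau\|f\|_{L^2(0,\tau)},\qquad
\|p\|\le C_\tau e^{\sigma_0\sqrt n}\delta_n^{-1}\|f\|_{L^2(0,\tau)},
\end{equation}
where $\sigma_0$ depends only on $L$. The first inequality and Lemma \ref{dual}(b) give null controllability.

\medskip
(ii) Define
\begin{equation}\label{exc}
\mathcal E=\cC\cup\{L>0\,;\,\delta_n(L)<e^{-\sqrt n}\text{ for infinitely many }n\}.
\end{equation}
By \eqref{count}, for large $n$ the set $\{L\in J\,;\,\delta_n(L)<e^{-\sqrt n}\}$ is covered by $O(\sqrt n)$ intervals of length $2e^{-\sqrt n}$. Since $\sum_n\sqrt n\,e^{-\varepsilon\sqrt n}<\infty$ for all $\varepsilon>0$, and $\cC$ is countable, $\mathcal E$ has Hausdorff dimension zero. Outside $\mathcal E$ we have $T_0=0$.

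The set $\bigcap_j\bigcup_{n\ge j}\{L\,;\,\delta_n(L)<e^{-n^2}\}$ is a dense $G_\delta$. It remains so after removing $\cC$, and $T_0=+\infty$ on the resulting set.

Finally, let $0<T<\infty$, and let $I$ be a nondegenerate compact interval in the interior of $J$. We look for $L\in I\setminus\cC$ with $T_0(L)=T$. For $\ell\in\cC_n\cap J$, let $I_{n,\ell}$ be the open interval with centre $\ell$ and radius $\exp(-T\nu(\ell)n^{3/2})$. By \eqref{count}, we can choose $n_1$ so that the intervals with $n\ge n_1$ have total length less than $|I|$. Only these intervals are used below. Removing them from $I$ leaves a nowhere dense compact set $\mathcal K_0$ of positive measure. Let $\mathcal K$ be the support of the restriction of Lebesgue measure to $\mathcal K_0$. Then $\mathcal K\subset\mathcal K_0$ is nonempty, perfect and nowhere dense, and $|\mathcal K_0\setminus\mathcal K|=0$.

If $L\in\mathcal K$ and $\ell_n$ is a point of $\cC_n$ nearest to $L$, then $\ell_n\to L$ and $\delta_n(L)\ge\exp(-T\nu(\ell_n)n^{3/2})$ for large $n$. Hence $T_0\le T$ on $\mathcal K\setminus\cC$.

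Let $V$ be a gap of $\mathcal K$, that is, a bounded component of $\mathbb R\setminus\mathcal K$. Each $I_{n,\ell}$ misses $\mathcal K$, so it is either contained in $V$ or disjoint from $V$. Those contained in $V$ cover it up to a null set. Let $n(V)$ be the least index $n$ among them. Each value of $n(V)$ occurs for only finitely many gaps, and
$$
|V|\le C\sum_{k\ge n(V)}\sqrt k\,\exp\big(-Tk^{3/2}\min_{\overline V}\nu\big).
$$
Thus $|V|\to0$ as $n=n(V)\to\infty$. Using the same bound again, and the continuity of $\nu$, we find that each endpoint $L$ of $V$ satisfies
$$
\delta_n(L)\le|V|\le\exp\big(-(1-o(1))\,T\nu(L)n^{3/2}\big).
$$
Every open interval that meets $\mathcal K$ contains the closures of infinitely many gaps. Therefore, for each $j\ge2$, the relatively open set
$$
\big\{L\in\mathcal K\,;\,\delta_n(L)<\exp\big(-(1-1/j)T\nu(L)n^{3/2}\big)\text{ for some }n\ge j\big\}
$$
is dense in $\mathcal K$. The sets $\mathcal K\setminus\{\ell\}$, $\ell\in\cC$, are also open and dense in $\mathcal K$. By Baire's theorem all these sets have a common point $L$. It satisfies $L\notin\cC$ and $T_0(L)=T$.
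\end{proof}

\subsection{Exact controllability}
\begin{proof}[Proof of Theorem \ref{thA}]
(i) We have $a\Lambda=21^{-1/4}\sqrt{\pi L}\,\sqrt n$. So Proposition \ref{invisible}(a) contradicts the inequality in Lemma \ref{dual}(c) whenever $\sigma<21^{-1/4}\sqrt{\pi L}$.

(ii) Let $\mathcal E$ be given by \eqref{exc}, and let $L\notin\mathcal E$. Then $T_0(L)=0$, so \eqref{final} holds for every $T>0$. Also $\delta_n^{-1}\le Ce^{\sqrt n}$. By Lemma \ref{dual}(c), every $u_T\in\mathcal G_\sigma$ with $\sigma=\sigma_0+1$ is reachable from $0$ in time $T$. Adding a control that steers $u_0$ to $0$ completes the proof.
\end{proof}

\section{Final remarks}\label{S6}
\subsection{Further properties of the critical set $\cC$}
\subsubsection{\textbf{Comparison with $\mathcal R$}}
By the construction in \cite{CGM}, if $L\in\mathcal R$ then, for some $n$ and $\zeta$, the four roots of $P$ are distinct and congruent modulo $2\pi i$. Since $\sum_jr_j^k/P'(r_j)=0$ for $k=0,1,2$, this gives $F=D=N=0$. Hence $\mathcal R\subset\cC$, and at these lengths both traces $f$ and $w$ of an eigenfunction vanish.

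The eigenfunctions found in Proposition \ref{triple} are of a different kind. Their eigenvalues $\zeta_n$ are negative, so \eqref{en} forces $w\ne0$: all their energy leaves through the nonlocal trace. At the dense set of lengths $\cC\setminus\mathcal R$, the system of \cite{CGM} with two inputs is exactly controllable, while \eqref{KP} is not even approximately controllable.

\subsubsection{\textbf{The role of the drift term}}
For KdV there are no critical lengths once $u_x$ is removed \cite{Rosier}. Here the drift is a lower order term as $n\to\infty$, and the proofs above remain valid with $\beta=0$. Theorems \ref{thA}--\ref{thC} therefore also hold for the equation without $u_x$, with the term $p'$ removed from \eqref{spec}.

\subsection{Open issues}
The following questions are not settled here.
\begin{itemize}
\item[($\mathcal A$)] When $0<T_0(L)<\infty$, is \eqref{KP} null controllable in time $T_0(L)$?
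\item[($\mathcal B$)] Theorem \ref{thA} determines the Gevrey order of the reachable targets. What is the infimum of the admissible constants $\sigma(L)$?
\item[($\mathcal C$)] Is the nonlinear KP-II equation locally null controllable with the single input $h$ when $T>T_0(L)$?
\end{itemize}

\end{document}
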